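# A Rank-One Proof of the Stabilization Criterion for Itô Systems with Indefinite Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qi and Zhang stated that, under a linear matrix inequality (LMI) condition with a kernel constraint and an exact detectability assumption, an Itô system is mean-square stabilizable if and only if its generalized algebraic Riccati equation (GARE) has a maximal solution. They also stated that this solution gives the optimal cost and an optimal stabilizing gain. We give a short proof of the equivalence and of the formula for the infimal cost under the LMI and kernel condition alone. The main step is a dimension count: a feasible matrix that does not solve the Riccati equation can be increased by a rank-one matrix.

The assertion about the gain is false as stated, as a scalar example shows. We prove it with detectability imposed after the cross term has been removed. Under the LMI and kernel condition, this corrected assumption holds at some feasible matrix whenever an optimal stabilizing gain exists.

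**Keywords:** indefinite stochastic LQ control; algebraic Riccati equation; maximal solution; exact detectability; stabilization.

## 1 Introduction

Linear quadratic (LQ) control goes back to Kalman [1], and its version with multiplicative noise to Wonham [2]. Chen, Li and Zhou [3] found that the stochastic problem can be well posed with an indefinite control weight. Ait Rami, Moore and Zhou [4] then admitted singular terms through a Riccati equation with a pseudo-inverse.

On the infinite horizon, there are three established ways to solve the Riccati equation of a stabilizable system. Ait Rami and Zhou [5] and Yao, Zhang and Zhou [6] maximize a trace over an LMI and apply semidefinite programming duality. Ait Rami, Chen, Moore and Zhou [7] pass to the limit in a differential Riccati equation. Damm and Hinrichsen [8] and Dragan, Freiling, Hochhaus and Morozan [9] use Newton-type iterations, supported by the stability theory of positive evolutions. Stability under detectability is treated by spectral methods in [10, 11]. Recent work includes policy iteration under strict LMI feasibility [12], a coercivity criterion for the stabilizing solution [13], and a description of the stabilizable initial states [14].

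Our subject is the main theorem of Li, Qi and Zhang [15, Theorem 2]. In the notation of Sections 2 and 3, it assumes that the LMI set $\mathcal P$ contains a matrix $\hat P$ such that

$$(A,C,Q_{\hat P}^{1/2})\ \text{is exactly detectable}. \tag{H}$$

It makes three assertions:

- (a) The system is mean-square stabilizable if and only if the GARE has a maximal solution $\bar P$.
- (b) In that case the optimal cost is given by $\bar P$.
- (c) The gain associated with $\bar P$ is stabilizing and optimal.

The argument in [15] combines a differential Riccati limit, a block decomposition of the closed loop, an observability Gramian and an input–output estimate.

This paper does two things. First, Theorem 1 proves (a) and (b), with the cost understood as an infimum, assuming only $\mathcal P\ne\emptyset$. One construction yields both a stabilizing gain and the maximal solution. Second, we show that (c) is false under (H), so this part of the printed theorem cannot be proved. Theorem 2 proves (c) under a corrected detectability assumption. That assumption holds for a suitable $\hat P$ in every instance where (c) is true.

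The proofs use Itô's formula, the Markov property, linear algebra and compactness. They need no differential Riccati equation, duality theorem, Newton iteration or spectral theory of positive operators.

Several ingredients are borrowed. Existence of the maximal solution for a stabilizable system is known when the Riccati equation has an ordinary inverse [5, 8]. Trace maximization and perturbation of the weights come from [5, 6]. The link between extremal solutions of the LMI and minimal rank belongs to the deterministic theory [16, 17], and low-rank increments with a semidefinite residual occur in the numerical RADI method [18, 19]. The contraction estimate in Theorem 2 follows the view of detectability in [20, 21]. What we add is the dimension count of Lemma 3, which replaces duality, and its use for both directions of (a) at once.

Section 2 formulates the problem. Section 3 contains the proofs, Section 4 the counterexample, and Section 5 the conclusions.

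## 2 Preliminaries

We write $M'$, $M^\dagger$ and $\operatorname{Ker}M$ for the transpose, Moore–Penrose inverse and kernel of $M$. Inequalities between symmetric matrices refer to the semidefinite order.

Let $w$ be a scalar standard Brownian motion, and consider

$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

with constant coefficients. Controls are progressively measurable $\mathbb R^m$-valued processes with $E\int_0^T|u|^2dt<\infty$ for every $T$. Given symmetric matrices $Q$ and $R$ of arbitrary sign, put

$$J_T(u)=\frac12E\int_0^T(x'Qx+u'Ru)\,dt,\qquad J(u)=\lim_{T\to\infty}J_T(u). \tag{2}$$

A control is *stabilizing* if $E|x(t)|^2\to0$. A constant gain $K$ is stabilizing if $u=Kx$ is stabilizing for every $x_0$. System (1) is *mean-square stabilizable* if such a gain exists.

Under $u=Kx$, the moment $E[xx']$ solves a linear differential equation with constant coefficients. Hence $K$ is stabilizing if and only if $E\int_0^\infty|x|^2dt<\infty$ for every $x_0$.

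Let $J^*(x_0)$ be the infimum of $J$ over stabilizing controls. Under our hypotheses the limit in (2) exists for all these controls; see (9).

**Problem 1.** Find a stabilizing gain $K$ such that $J(Kx)=J^*(x_0)$ for every $x_0$.

For symmetric $P$, define the quadratic form

$$q_P(x,u)=x'Qx+u'Ru+2x'P(Ax+Bu)+(Cx+Du)'P(Cx+Du). \tag{3}$$

It depends affinely on $P$.

**Lemma 1.** For every control and every symmetric $P$,

$$2J_T(u)=x_0'Px_0-E[x(T)'Px(T)]+E\int_0^Tq_P(x,u)\,dt. \tag{4}$$

Consequently, whenever $P\ge\hat P$,

$$E\int_0^T\big[q_{\hat P}(x,u)-q_P(x,u)\big]dt\le x_0'(P-\hat P)x_0. \tag{5}$$

*Proof.* Itô's formula for $x'Px$ gives (4). Subtract the identities for $P$ and $\hat P$, and drop the term $E[x(T)'(P-\hat P)x(T)]\ge0$. This gives (5). ∎

## 3 Main results

Write $q_P(x,u)=x'Q_Px+2x'L_Pu+u'R_Pu$, where

$$Q_P=A'P+PA+C'PC+Q,\qquad L_P=PB+C'PD,\qquad R_P=R+D'PD,$$

and set

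$$K_P=-R_P^\dagger L_P',\qquad S_P=Q_P-L_PR_P^\dagger L_P'.$$

The GARE and the LMI set of [15] are

$$S_P=0,\qquad R_PR_P^\dagger L_P'=L_P',\qquad R_P\ge0, \tag{6}$$

$$\mathcal P=\{P=P':\ q_P\ge0,\ \ \operatorname{Ker}R_P\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D\}. \tag{7}$$

**Definition 1.** A solution $\bar P$ of (6) is *maximal* if $\bar P\ge P$ for every $P\in\mathcal P$.

The next lemma disposes of the pseudo-inverse.

**Lemma 2.** Let $\hat P\in\mathcal P$. Every $P\ge\hat P$ satisfies the last two conditions in (6), the kernel condition in (7), and

$$q_P(x,u)=x'S_Px+(u-K_Px)'R_P(u-K_Px). \tag{8}$$

Moreover, $P\mapsto S_P$ is continuous on $\{P\ge\hat P\}$. In particular, if $P\ge\hat P$ and $S_P=0$, then $P$ solves (6) and belongs to $\mathcal P$.

*Proof.* Both terms of $R_P=R_{\hat P}+D'(P-\hat P)D$ are positive semidefinite, and the second vanishes on $\operatorname{Ker}R_{\hat P}$. Thus $R_P\ge0$ and

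$$\operatorname{Ker}R_P=\operatorname{Ker}R_{\hat P}\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D\subseteq\operatorname{Ker}L_P.$$

This gives $R_PR_P^\dagger L_P'=L_P'$, and (8) follows by expansion. If $\Pi$ is the orthogonal projection onto $\operatorname{Ker}R_{\hat P}$, then $R_P^\dagger=(R_P+\Pi)^{-1}-\Pi$, which is continuous in $P$. ∎

For $P\in\mathcal P$ and a stabilizing control $u$, letting $T\to\infty$ in (4) gives

$$2J(u)=x_0'Px_0+E\int_0^\infty q_P(x,u)\,dt\ \ge\ x_0'Px_0, \tag{9}$$

where the value $+\infty$ is allowed.

Given $\hat P\in\mathcal P$ and $\varepsilon\ge0$, define the closed set

$$\mathcal F_\varepsilon=\{P\ge\hat P:\ q_P(x,u)+\varepsilon|x|^2\ge0\ \text{ for all }x,u\}.$$

It contains $\hat P$ and grows with $\varepsilon$. The following lemma is the main step.

**Lemma 3.** If $P\in\mathcal F_\varepsilon$ and $S_P+\varepsilon I\ne0$, then $P+vv'\in\mathcal F_\varepsilon$ for some vector $v\ne0$.

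*Proof.* Put $S=S_P+\varepsilon I$ and $f(x,u)=q_P(x,u)+\varepsilon|x|^2\ge0$. Taking $u=K_Px$ in (8) shows that $S\ge0$. Since $\dim\operatorname{Ker}S<n$, there is a vector $v\ne0$ orthogonal to $(A+BK_P-I)\operatorname{Ker}S$. Let

$$\ell(x,u)=v'(Ax+Bu-x).$$

If $f(x,u)=0$, then (8) gives $x\in\operatorname{Ker}S$ and $u-K_Px\in\operatorname{Ker}R_P\subseteq\operatorname{Ker}B$. Therefore $\ell(x,u)=0$.

Thus $\ell$ vanishes on the kernel of $f$. Since $f$ is positive definite on the orthogonal complement of its kernel, $\ell^2\le cf$ for some $c>0$. Rescale $v$ so that $\ell^2\le f$. With $a=v'x$ and $b=v'(Ax+Bu)$, formula (3) gives

$$q_{P+vv'}-q_P=2ab+\big(v'(Cx+Du)\big)^2\ge-(b-a)^2=-\ell^2\ge-f.$$

Hence $q_{P+vv'}+\varepsilon|x|^2\ge0$. Also $P+vv'\ge\hat P$. ∎

**Theorem 1.** Suppose that $\mathcal P\ne\emptyset$. The following are equivalent:

1. System (1) is mean-square stabilizable.
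2. The GARE (6) has a maximal solution $\bar P$.
3. There is a symmetric $W$ with $P\le W$ for every $P\in\mathcal P$.

When they hold, $\bar P$ is unique, $\bar P\in\mathcal P$, and $J^*(x_0)=\frac12x_0'\bar Px_0$. The infimum of $J$ over stabilizing gains has the same value.

*Proof.* *Necessity of condition 3.* Under condition 2, take $W=\bar P$. Under condition 1, let $K$ be a stabilizing gain. Then $2J(Kx)$ is a finite quadratic form $x_0'Wx_0$, and (9) gives $P\le W$ for every $P\in\mathcal P$.

*Sufficiency of condition 3.* Fix $\hat P\in\mathcal P$. We first check that $\mathcal F_1$ is bounded. Otherwise there are $P_j\in\mathcal F_1$ with

$$r_j=\|P_j-\hat P\|\to\infty,\qquad (P_j-\hat P)/r_j\to Z\ge0,\qquad Z\ne0.$$

Fix $s>0$ and put $\theta_j=s/r_j$. For large $j$,

$$q_{\hat P+\theta_j(P_j-\hat P)}=(1-\theta_j)q_{\hat P}+\theta_jq_{P_j}\ge-\theta_j|x|^2.$$

In the limit, $q_{\hat P+sZ}\ge0$. By Lemma 2, $\hat P+sZ\in\mathcal P$ for every $s>0$, which contradicts condition 3.

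For $0<\varepsilon\le1$, we may therefore choose $P_\varepsilon$ of largest trace in the compact set $\mathcal F_\varepsilon$. Lemma 3 forces

$$S_{P_\varepsilon}=-\varepsilon I. \tag{10}$$

Let $K_\varepsilon=K_{P_\varepsilon}$. Under $u=K_\varepsilon x$, (8) gives $q_{P_\varepsilon}=-\varepsilon|x|^2$. Since $q_{\hat P}\ge0$, (5) yields

$$\varepsilon E\int_0^\infty|x|^2dt\le x_0'(P_\varepsilon-\hat P)x_0.$$

So $K_\varepsilon$ is stabilizing, which proves condition 1.

Now apply (9) to any $P\in\mathcal P$, and let $T\to\infty$ in (4) for $P_\varepsilon$. We obtain

$$x_0'Px_0\le2J^*(x_0)\le2J(K_\varepsilon x)\le x_0'P_\varepsilon x_0. \tag{11}$$

All the $P_\varepsilon$ lie in $\mathcal F_1$, so they converge to some $\bar P\ge\hat P$ along a sequence $\varepsilon\to0$. By (10) and Lemma 2, $\bar P$ solves (6) and belongs to $\mathcal P$. By (11) it is maximal, which proves condition 2. Taking $P=\bar P$ in (11) and passing to the limit proves both statements about the cost.

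Finally, every maximal solution belongs to $\mathcal P$ by Lemma 2. Two maximal solutions therefore dominate each other and coincide. ∎

**Remark 1.** Theorem 1 contains assertions (a) and (b), without (H). The factor $\frac12$ comes from (2); it is present in the cost functional of [15] but omitted from the value stated there.

It remains to decide whether $K_{\bar P}$ is itself stabilizing.

**Definition 2.** A triple $(F,G,H)$ is *exactly detectable* if every solution of $dx=Fx\,dt+Gx\,dw$, $x(0)\in\mathbb R^n$, with $Hx(t)=0$ a.s. for all $t\ge0$, satisfies $E|x(t)|^2\to0$.

**Assumption 1** (on a matrix $\hat P\in\mathcal P$). The triple $(A+BK_{\hat P},\,C+DK_{\hat P},\,S_{\hat P}^{1/2})$ is exactly detectable.

**Remark 2.** Here $S_{\hat P}\ge0$ by (8). Assumption 1 is (H) after the substitution $u=K_{\hat P}x+\tilde u$, which removes the cross term from $q_{\hat P}$. Like (H), it involves only the data and $\hat P$. The two assumptions are identical when $L_{\hat P}=0$, and both hold when $S_{\hat P}>0$.

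**Theorem 2.** Suppose that $\hat P\in\mathcal P$ satisfies Assumption 1. Then (1) is mean-square stabilizable if and only if the GARE (6) has a solution $P\ge\hat P$. Such a solution is necessarily the maximal solution $\bar P$, and

$$K=-(R+D'\bar PD)^\dagger(B'\bar P+D'\bar PC)$$

solves Problem 1, with cost $\frac12x_0'\bar Px_0$.

*Proof.* *Sufficiency.* Let $P\ge\hat P$ solve (6), put $K=K_P$, and apply $u=Kx$. Then $q_P(x,Kx)=0$ by (8). By (5),

$$g(x_0)=E\int_0^\infty q_{\hat P}(x,Kx)\,dt$$

is finite. Both $g$ and $h_t(x_0)=E|x(t)|^2$ are positive semidefinite quadratic forms in $x_0$. Let $N$ be the kernel of $g$.

If $x_0\in N$, then (8) for $\hat P$ and continuity of paths give, a.s. for all $t$,

$$S_{\hat P}^{1/2}x(t)=0,\qquad (K-K_{\hat P})x(t)\in\operatorname{Ker}R_{\hat P}\subseteq\operatorname{Ker}B\cap\operatorname{Ker}D.$$

Thus $x$ is a zero-output solution for the triple in Assumption 1, and $h_t(x_0)\to0$. Since $N$ is finite dimensional, there is $T>0$ with $h_T(y)\le\frac14|y|^2$ for all $y\in N$.

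Write an arbitrary initial state as $x_0=y+z$, with $y\in N$ and $z\in N^\perp$. The form $g$ is positive definite on $N^\perp$, and $g(z)=g(x_0)$. Hence, for a constant $c$,

$$h_T(x_0)\le2h_T(y)+2h_T(z)\le\tfrac12|x_0|^2+c\,g(x_0).$$

Evaluate this inequality at $x(t)$ and use the Markov property:

$$E|x(t+T)|^2\le\tfrac12E|x(t)|^2+c\,E\int_t^\infty q_{\hat P}(x,Kx)\,ds. \tag{12}$$

The last term is bounded and tends to zero. Since $E|x(t)|^2$ is bounded on $[0,T]$, (12) shows that it is bounded on $[0,\infty)$. Its upper limit is then at most half of itself, and so is zero. Therefore $K$ is stabilizing.

By Lemma 2, $P\in\mathcal P$. Formula (9) now gives $2J(Kx)=x_0'Px_0\le2J(u)$ for every stabilizing $u$, so $K$ is optimal. It also gives $x_0'\tilde Px_0\le2J(Kx)=x_0'Px_0$ for every $\tilde P\in\mathcal P$, so $P$ is maximal.

*Necessity.* Theorem 1 supplies the solution $\bar P\ge\hat P$. ∎

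**Remark 3.** The correction excludes no solvable problem. Suppose that $\mathcal P\ne\emptyset$ and that a gain $F$ solves Problem 1. Theorem 1 and (9) give $E\int_0^\infty q_{\bar P}(x,Fx)\,dt=0$ for every $x_0$. By continuity at $t=0$ and (8), $R_{\bar P}(F-K_{\bar P})=0$. Hence $F$ and $K_{\bar P}$ produce the same closed loop. That loop is stable, so Assumption 1 holds with $\hat P=\bar P$.

## 4 An example

We show that (H) does not imply assertion (c). Take $n=m=1$ and

$$A=\tfrac12,\qquad B=C=1,\qquad D=0,\qquad Q=-1,\qquad R=1.$$

Then

$$Q_P=2P-1,\qquad L_P=P,\qquad R_P=1,\qquad S_P=-(P-1)^2.$$

Thus $\mathcal P=\{1\}$, the maximal solution is $\bar P=1$, and $K_{\bar P}=-1$. The only element $\hat P$ of $\mathcal P$ has $Q_{\hat P}=1$, so (H) holds.

Under $u=kx$,

$$E[x(t)^2]=e^{2(1+k)t}x_0^2.$$

The stabilizing gains are therefore exactly those with $k<-1$. The system is stabilizable, but $K_{\bar P}$ does not stabilize it. For $k<-1$ and $x_0\ne0$,

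$$J(kx)=\frac12\cdot\frac{k^2-1}{-2(1+k)}\,x_0^2=\frac{1-k}{4}\,x_0^2>\frac12x_0^2.$$

The infimum is $\frac12x_0^2$, in agreement with Theorem 1, and Problem 1 has no solution.

The step that fails in [15] is its Lemma 2, which transfers detectability from (H) to the closed loop. Here $q_{\hat P}(x,u)=(x+u)^2$ vanishes identically under $u=-x$, while $E[x(t)^2]$ stays constant. Assumption 1 rules this out.

## 5 Conclusions

When $\mathcal P\ne\emptyset$, mean-square stabilizability, existence of the maximal GARE solution, and boundedness of $\mathcal P$ from above are equivalent, and the maximal solution gives the infimal cost. These facts follow from a rank-one improvement of a relaxed LMI and Itô's formula. Under the detectability assumption of [15], the gain of the maximal solution need not be stabilizing. It is stabilizing and optimal when detectability is imposed after removing the cross term.
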